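# Optimality of Equal Spacing for Long Biosensor Arrays in Fluid Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how $N$ biosensors of given total length should be laid out in a two-dimensional flow chamber so that few target molecules escape. The concentration obeys a steady advection-diffusion equation with first-order capture on the biosensors. When the layout is repeated periodically, identical and equally spaced biosensors uniquely maximize the rate at which the concentration decays downstream. This holds for every Péclet number, capture rate and smooth non-negative velocity profile. For fixed mean length and mean gap, the loss of any other layout is comparable, uniformly in $N$, to a sum that is quadratic in small deviations of the lengths and gaps and linear in large ones. In a finite chamber, equal spacing is optimal up to a factor independent of $N$, and this sum stays bounded for optimal layouts. The finite-chamber results extend to the nonlinear, time-dependent model of an ion channel biosensor when target binding is irreversible, the dose is bounded and the assay is long compared with the transit time.

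## 1. Introduction

In the array studied by Abolfath-Beygi and Krishnamurthy [1], every biosensor takes target molecules out of the flow and so depletes the supply of those behind it. Their analysis assumes identical, equally spaced biosensors. It leads to an approximate recursion $A_i=\alpha A_{i-1}$ for the concentration above successive biosensors, in which $\alpha$ does not depend on the spacing. Is this the best layout, or would unequal lengths and gaps let fewer molecules escape?

Two features of the model stand in the way of an answer. The biosensors interact collectively, since the depletion caused by each one depends on all the others. Moreover, the flow destroys the mirror symmetry and the Dirichlet principle on which symmetrization arguments rely. This paper obtains the following results.

1. For steady first-order capture, consider a pattern of $N$ biosensors that is repeated periodically. Among patterns with given total biosensor length and total gap length, the one with equal lengths and equal gaps attenuates the concentration strictly faster than any other (Theorem 3.2). No asymptotic regime is assumed. The loss is bounded above and below by multiples of an explicit measure of irregularity, with constants independent of $N$.

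2. In the finite chamber of [1], with mean length and mean gap fixed, equal spacing minimizes the escaping flux up to a factor independent of $N$. Every optimal layout has bounded total irregularity, so all but a bounded number of its lengths and gaps are close to their means (Theorem 4.1 and Corollary 4.2). Exact optimality can fail in a finite chamber.

3. The finite-chamber conclusions also hold for the time-dependent, eight-species model of the ion channel biosensor in [1]. This requires irreversible target binding, a bounded dose, and an assay that is long compared with the transit time (Theorem 5.1).

The criterion throughout is the escaping flux. No claim is made about the layout that minimizes the variance of the least squares estimator in [1].

The advantage of several spaced biosensors over a single large one was shown by modeling and experiment in [2]. Depletion in arrays of reacting zones is analyzed asymptotically in [3, 4], and design rules for segmented electrodes are given in [5]. Equal spacing is not the answer to every problem of this kind. Non-uniform layouts are found in [6] for heat sources in a boundary layer, and in [7] for small traps in heterogeneous media.

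The closest theorems concern problems without flow. Haliste [8] proved that, among unions of $n$ arcs of a circle with given total length, equal and equally spaced arcs have the largest logarithmic capacity. That proof is based on Dubinin's dissymmetrization, and Dubinin's separating transformation gives a complementary lower bound; see [9] and [10, Lemmas 3 and 4]. Exner [11] proved related results for point interactions on a circle. For a nonsymmetric periodic operator, Nadin [12] treated the opposite extreme of clustering in one dimension, and also the effect of changing the period. To the author's knowledge, neither the optimality of equal spacing in a channel flow nor a stability estimate uniform in $N$ has been proved before.

The proof starts from a variational formula of Donsker–Varadhan type [13], written in terms of a density and a current as in [14]. In these variables the reciprocity under flow reversal [15] becomes a mirror symmetry, and the coordinate along the flow becomes the time of a reversible mechanical system. Its trajectories can then be cut and reassembled in the spirit of [8, 9]. A correction at their turning points gives the sharp quadratic loss.

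Sec. 2 sets up the model. Periodic arrays are treated in Sec. 3, finite chambers in Sec. 4 and the ion channel biosensor in Sec. 5. The longer proofs are in the appendices.

## 2. PDE model for an array with arbitrary layout

The chamber is $(0,l)\times(0,h)$, with $y$ along the flow and $z$ along the height. A unit of length is fixed throughout.

**Layout:** Biosensor $i$ occupies $[y_{i,1},y_{i,2}]$ on the floor $z=0$, where
$$0\le y_{1,1}\le y_{1,2}\le\dots\le y_{N,1}\le y_{N,2}\le l .$$
The union of these intervals is $\Sigma$. The lengths and gaps are
$$L_i=y_{i,2}-y_{i,1},\qquad d_i=y_{i+1,1}-y_{i,2}\ \ (i<N),\qquad d_N=y_{1,1}+l-y_{N,2}.$$
Their means $L$ and $d$ are assumed positive, and $l=N(L+d)$. The *irregularity* of the layout is
$$\mathcal D=\sum_{i=1}^N\big[\omega(L_i-L)+\omega(d_i-d)\big],\qquad \omega(x)=\min\{x^2,|x|\}. \tag{2.1}$$
A layout is *regular* if $\mathcal D=0$.

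**Transport:** Let $\gamma>0$ be the diffusion constant. The velocity $v\in C^\infty[0,h]$ satisfies $v\ge0$ and $Q=\int_0^hv\,dz>0$, which includes the parabolic profile of [1]. Write
$$\mathcal L=\gamma\Delta-v(z)\partial_y .$$
The concentration solves $A_t=\mathcal LA$, with $A=0$ at $t=0$, $A=A^*$ at the inlet $y=0$, and $A_y=0$ at the outlet $y=l$. On the biosensors $\gamma A_z=R$, where $R$ is the adsorption rate. The rest of the floor and the ceiling are insulated.

**First-order capture:** In Secs. 3 and 4, $R=\kappa A$ for a constant $\kappa>0$. The wall conditions for a function $u$ are then
$$\gamma u_z=\kappa\,1_\Sigma(y)\,u\quad(z=0),\qquad u_z=0\quad(z=h). \tag{2.2}$$
The normalized steady concentration $a=A/A^*$ solves
$$\mathcal La=0,\qquad a(0,z)=1,\qquad a_y(l,z)=0, \tag{2.3}$$
together with (2.2).

**Aim:** For given $N$, $L$ and $d$, the layout should minimize the normalized escaping flux
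$$F=\frac1Q\int_0^hv(z)\,a(l,z)\,dz. \tag{2.4}$$

**Conventions:** Solutions are weak solutions, and the weak comparison principle is used freely. The boundary term in the weak formulation, with test function $\eta$, can be written as
$$-\iint\partial_z\big[\kappa1_\Sigma(y)(1-z/h)\,u\eta\big].$$
Even reflection in the walls and the outlet then gives a divergence-form equation with bounded coefficients. Hence steady solutions are continuous up to these boundaries, and non-negative ones satisfy Harnack's inequality there with constants independent of $\Sigma$ [16, Theorems 8.20 and 8.22]. Solutions are smooth up to the walls away from the ends of the biosensors.

Constants denoted by $M_0$ depend only on $h,\gamma,v,\kappa$. Constants denoted by $M$ and $c$ may also depend on $L$ and $d$. All are positive and may change from line to line. None depends on $N$ or on any other feature of the layout.

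## 3. Attenuation by periodic arrays

### 3.1. The attenuation exponent

In this section $\Sigma$ is extended with period $l$, and the equation is posed in the strip $\mathbb R\times(0,h)$. Integrals are over one period unless limits are shown.

Call a pair $\xi=(\sigma,\psi)$ *admissible* if it is $l$-periodic and of class $H^1$ on bounded parts of the strip, $\sigma$ lies between two positive constants, and
$$\psi(y,0)=0,\qquad\psi(y,h)=1.$$
Regard $y\mapsto\xi(y,\cdot)$ as a path, with kinetic and potential terms
$$\mathcal K=\int_0^h\Big(\gamma\sigma_y^2+\frac{\psi_y^2}{4\gamma\sigma^2}\Big)dz,$$
$$\mathcal V=\int_0^h\Big(\gamma\sigma_z^2+\frac{(\psi_z-v\sigma^2)^2}{4\gamma\sigma^2}\Big)dz+\kappa1_\Sigma(y)\,\sigma(y,0)^2 .$$
Its *action* is $I(\xi)=\int(\mathcal K+\mathcal V)\,dy$. The velocity appears only in $\mathcal V$, and $\mathcal K$ is even in $\xi_y$. The action is therefore unchanged when a path and its layout are reflected in $y$, even though the flow is not reversed.

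**Proposition 3.1.** *Suppose that $\Sigma$ has positive length. There is exactly one $\Lambda>0$ for which $\mathcal L\varphi=0$ and (2.2) have a positive solution with*
$$\varphi(y+l,z)=e^{-\Lambda}\varphi(y,z). \tag{3.1}$$
*Moreover, $\Lambda=\min I(\xi)$, where the minimum is over admissible pairs.*

*Proof.* See Appendix A. ∎

The number $\Lambda$ is the *attenuation exponent* of the layout. For one biosensor of length $L$ and one gap of length $d$ per period, denote it by $\lambda(L,d)$, with the convention $\lambda(0,d)=0$. Then
$$\alpha(L,d)=e^{-\lambda(L,d)} \tag{3.2}$$
is the exact counterpart, for first-order capture, of the factor $\alpha$ in [1, Theorem 3.1].

### 3.2. Optimality of the regular layout

**Theorem 3.2.** *For every layout with mean length $L>0$ and mean gap $d>0$, and with $L_{N+1}=L_1$,*
$$\frac12\sum_{i=1}^N\big[\lambda(L_i,d_i)+\lambda(L_{i+1},d_i)\big]\le\Lambda\le N\lambda(L,d). \tag{3.3}$$
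*Furthermore,*
$$c\,\mathcal D\le N\lambda(L,d)-\Lambda\le M\,\mathcal D. \tag{3.4}$$
*In particular, $\Lambda=N\lambda(L,d)$ if and only if the layout is regular.*

**Corollary 3.3.** *The function $\lambda$ is strictly concave on $(0,\infty)^2$ and strictly increasing in each variable. For $0<\theta<1$, it satisfies $\lambda(\theta L,\theta d)>\theta\lambda(L,d)$.*

*Proof.* Both statements are proved in Appendix B. ∎

Thus the exact factor (3.2) decreases strictly as the spacing grows. At a fixed covered fraction, making the pattern finer always increases the attenuation per unit length. This agrees with the observations in [2] and parallels the monotonicity in the period found in [12].

## 4. Asymptotic analysis of arrays in a finite chamber

The inlet and outlet change the escaping flux only by a bounded factor, however irregular the layout is.

**Theorem 4.1.** *Let $\Lambda$ be the attenuation exponent of the periodic extension of a layout. Then*
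$$M_0^{-1}e^{-\Lambda}\le F\le M_0\,e^{-\Lambda}. \tag{4.1}$$
*Consequently, with $\alpha=\alpha(L,d)$,*
$$M_0^{-1}\alpha^Ne^{c\mathcal D}\le F\le M_0\,\alpha^Ne^{M\mathcal D}. \tag{4.2}$$

*Proof.* Appendix C proves (4.1). Combining it with (3.4) gives (4.2). ∎

**Corollary 4.2.** *Let $F_{\min}$ be the infimum of $F$ over layouts with given $N$, $L$ and $d$.*

1. *Every regular layout satisfies $F\le M_0F_{\min}$.*
2. *If a layout satisfies $F\le\theta F_{\min}$ with $\theta\ge1$, then $\mathcal D\le M(1+\log\theta)$. At most $M(1+\log\theta)/\omega(\varepsilon)$ of its lengths and gaps differ from their means by more than $\varepsilon$.*

*Proof.* By (4.2), both $F_{\min}$ and the flux of a regular layout lie between $M_0^{-1}\alpha^N$ and $M_0\alpha^N$. The lower bound in (4.2) then gives $e^{c\mathcal D}\le\theta M_0^2$. ∎

In particular, changing a fixed proportion of the gaps by a fixed amount, with the means unchanged, increases the escaping flux by a factor exponential in $N$.

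The factor in part 1 cannot in general be replaced by one. For constant $v$, Green's identity with the adjoint solution $1-e^{-vy/\gamma}$ gives
$$F=1-\frac\kappa Q\int_\Sigma\big(1-e^{-vy/\gamma}\big)\,dy+O(\kappa^2)$$
as $\kappa\to0$ with $l$ fixed. For fixed $N\ge2$ and small $\kappa$, packing the biosensors against the outlet therefore beats every regular layout.

## 5. Case-study: Ion channel biosensors with irreversible target binding

**Chemical dynamics:** Take the reactions of [1, Sec. 5.1] with the three target dissociation constants $r_1,r_2,r_6$ set to zero:
$$\mathrm{a+b}\xrightarrow{f_1}\mathrm w,\qquad \mathrm{a+c}\xrightarrow{f_2}\mathrm x,\qquad \mathrm{a+d}\xrightarrow{f_6}\mathrm z,$$
$$\mathrm{w+c}\rightleftharpoons\mathrm y,\qquad \mathrm{x+b}\rightleftharpoons\mathrm y,\qquad \mathrm{c+s}\underset{r_5}{\overset{f_5}{\rightleftharpoons}}\mathrm d,\qquad \mathrm{x+s}\rightleftharpoons\mathrm z .$$
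Here $\mathrm a$ is the target, and capital letters denote concentrations. The remaining rate constants are arbitrary non-negative numbers. Mass-action kinetics act at each point of $\Sigma$ from $t=0$. Initially $W=X=Y=Z=0$, and the other species have constant values with $f_5C_0S_0=r_5D_0$. The adsorption rate and the initial capture coefficient are
$$R=A\,(f_1B+f_2C+f_6D),\qquad \kappa=f_1B_0+f_2C_0+f_6D_0 ,$$
and $\kappa$ is assumed positive.

Consider a non-negative weak solution of the coupled model that is bounded on finite time intervals. For an assay of duration $T$, the normalized amount carried through the outlet is
$$F_T=\frac1{QA^*T}\int_0^T\!\!\int_0^hv(z)A(t,l,z)\,dz\,dt .$$

**Theorem 5.1.** *There is a constant $K$, depending only on the rate constants and the initial surface concentrations, such that for every layout and all $A^*,T>0$,*
$$\frac{1-M_0(1+l)/T}{1+KA^*T}\le\frac{F_T}{F}\le e^{KA^*T}. \tag{5.1}$$
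*Here $F$ is given by (2.4) with the above $\kappa$.*

*Proof.* See Appendix D. ∎

Suppose that the dose satisfies $A^*T\le P_0$, and that $T\ge2M_0(1+l)$ with $M_0$ as in (5.1). For long chambers this is a dilute regime. The ratio $F_T/F$ then lies between two positive constants. Hence (4.2) and Corollary 4.2 hold for $F_T$, with constants that also depend on $KP_0$.

## Appendix A. Proof of Proposition 3.1

**Existence.** The substitution $\varphi=e^{-\mu y}g$ turns $-\mathcal L$ into
$$-\gamma\Delta+(2\gamma\mu+v)\partial_y-(\gamma\mu^2+\mu v), \tag{A.1}$$
acting on periodic functions that satisfy (2.2). By the Krein–Rutman theorem, this operator has an algebraically simple principal eigenvalue $k(\mu)$. It is the only eigenvalue with a positive eigenfunction $g$, and the adjoint operator also has a positive eigenfunction for it. By simplicity, $k$ is analytic in $\mu$.

Integrating the eigenvalue equation at $\mu=0$ gives $k(0)\iint g=\kappa\int_\Sigma g>0$. Dividing the equation by $g$ and integrating gives $k(\mu)\le\kappa/h-\gamma\mu^2$ for $\mu\ge0$. So $k(\mu)=0$ for some $\mu>0$, and (3.1) holds with $\Lambda=\mu l$.

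Now take any $\Lambda>0$ and $\varphi$ as in the proposition. Then $k(\Lambda/l)=0$. The adjoint eigenfunction provides $\varphi^*>0$ satisfying (2.2) and
$$\gamma\Delta\varphi^*+v\varphi^*_y=0,\qquad\varphi^*(y+l,z)=e^{\Lambda}\varphi^*(y,z).$$
It remains to prove that $\Lambda=\min I$, which also gives uniqueness.

**Lower bound for the action.** For admissible $\xi$, put
$$\rho=\sigma^2,\qquad J=(\psi_z,-\psi_y),\qquad \Phi=\log\varphi,\qquad G=J-v\rho\,\mathbf e-\gamma\nabla\rho,$$
where $\mathbf e=(1,0)$. The field $J$ is divergence free, is tangent to the walls, and has unit flux through each cross-section. Therefore
$$\iint J\cdot\nabla\log\rho=0,\qquad\iint J\cdot\nabla\Phi=-\Lambda .$$
Since also $\iint v\rho_y=0$, expanding the square gives
$$\iint\frac{|G|^2}{4\gamma\rho}=I(\xi)-\kappa\int_\Sigma\rho .$$
Testing $\mathcal L\varphi=0$ with $\rho/\varphi$ gives
$$\iint\big(\gamma\rho|\nabla\Phi|^2-\gamma\nabla\rho\cdot\nabla\Phi-v\rho\Phi_y\big)=\kappa\int_\Sigma\rho .$$
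Together these identities yield
$$I(\xi)-\Lambda=\iint\frac{|G+2\gamma\rho\nabla\Phi|^2}{4\gamma\rho}\ge0. \tag{A.2}$$

**Equality.** Choose
$$\rho=\varphi\varphi^*,\qquad J=v\rho\,\mathbf e+\gamma(\varphi\nabla\varphi^*-\varphi^*\nabla\varphi). \tag{A.3}$$
Both are periodic, and $G+2\gamma\rho\nabla\Phi=0$. The equations for $\varphi$ and $\varphi^*$ show that $J$ is divergence free and tangent to the walls. It therefore has a periodic stream function $\psi$, equal to $0$ on the floor and to a constant $q$ on the ceiling.

The computation of (A.2), with flux $q$ in place of $1$, gives $I(\sqrt\rho,\psi)=q\Lambda$. The action is positive, so $q>0$. Replacing $\varphi^*$ by $\varphi^*/q$ produces an admissible pair with action $\Lambda$. ∎

## Appendix B. Proofs of Theorem 3.2 and Corollary 3.3

**Step 1: Turning points.** Fix $L,d>0$ and consider the regular layout, with period $L+d$. Let $y_0$ be the midpoint of a biosensor or of a gap. Then $\varphi(2y_0-y,z)$ is an adjoint solution of the type used in Appendix A. By (3.1), different choices of $y_0$ give proportional functions.

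Use this function, suitably normalized, as $\varphi^*$ in (A.3). Then $\rho$ and the first component of $J$ are even about every such $y_0$, and hence so is the minimizer $\xi$. In particular, $\xi$ has the same trace at every end of every biosensor.

Translate one biosensor or one gap to the interval $(-b,b)$. There $\xi$ is smooth up to the walls, $\xi_y(0)=0$, and $\mathcal V$ has no explicit dependence on $y$. Write $\mathcal K=\langle\xi_y,\xi_y\rangle_\xi$, where
$$\langle\eta,\zeta\rangle_\xi=\int_0^h\Big(\gamma\eta_1\zeta_1+\frac{\eta_2\zeta_2}{4\gamma\sigma^2}\Big)dz .$$
Let $\eta(y,z)$ be a smooth pair with $\eta_2=0$ on the walls. Minimality, applied to $\eta$ multiplied by cutoff functions of $y$, gives
$$\frac{d}{ds}\Big|_{s=0}\int_{y_1}^{y_2}(\mathcal K+\mathcal V)(\xi+s\eta)\,dy=\Big[2\langle\xi_y,\eta\rangle_\xi\Big]_{y_1}^{y_2} \tag{B.1}$$
for $-b<y_1<y_2<b$. Taking $\eta=\xi_y$ shows that $\mathcal V-\mathcal K$ is constant. Thus, along $\xi$,
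$$\mathcal K+\mathcal V=E+2\mathcal K,\qquad E=\mathcal V(\xi(0)). \tag{B.2}$$

Put $\zeta=\xi_{yy}(0,\cdot)$ and $\beta=\langle\zeta,\zeta\rangle_{\xi(0)}$. The second component of $\zeta$ vanishes on the walls. Taking $\eta=\zeta$ in (B.1) and differentiating at $y_2=0$ gives
$$\mathcal V(\xi(0)+s\zeta)=E+2\beta s+O(s^2). \tag{B.3}$$
Also $\mathcal K(y)=\beta y^2+O(|y|^3)$.

**Step 2: The turning points are nondegenerate, that is, $\beta>0$.** Suppose that $\zeta=0$. By (A.3),
$$\log\rho=\Phi(y,z)+\Phi(-y,z)+\text{const},\qquad \frac{\psi_z}{\rho}=v-\gamma\big[\Phi_y(y,z)+\Phi_y(-y,z)\big].$$
Differentiating twice in $y$ shows that $\Phi_{yy}=\Phi_{yyy}=0$ on $y=0$.

Next, differentiate the equation $\gamma\Delta\Phi+\gamma|\nabla\Phi|^2-v\Phi_y=0$ in $y$. On $y=0$ the result reduces to $(\varphi^2\Phi_{yz})_z=0$. Since $\Phi_{yz}=0$ on the ceiling, $\Phi_y(0,\cdot)$ equals a constant $\tau$.

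The function $w=\varphi_y-\tau\varphi$ satisfies $\mathcal Lw=0$ in the whole open strip, and $w=w_y=0$ on $y=0$. A solution of $\mathcal Lw=0$ on a connected open set that vanishes on an open subset vanishes identically [17]. The functions $w1_{\{y>0\}}$ and $w1_{\{y<0\}}$ are solutions, because the Cauchy data vanish. Hence $w=0$, and $\varphi=e^{\tau y}\varphi(0,z)$.

It follows that $\gamma\varphi_z/\varphi$ is constant along the floor. This contradicts (2.2), since $\kappa,L,d>0$.

**Step 3: Changing the length of one interval.** Let $I_b$ be the action of $\xi$ on $[0,b]$.

**Lemma B.1.** *For every $\delta\ge-b$ there is an $H^1$ path on $[-\delta,b]$ that ends at $\xi(b)$, satisfies the admissibility conditions on $\sigma$ and $\psi$, and has action at most*
$$I_b+E\delta-c\,\omega(\delta).$$
*The action is computed with the same potential $\mathcal V$ on the whole interval.*

*Proof.* First let $|\delta|$ be small. Fix $\chi\in C_c^\infty(-b,b)$ with $\chi(0)=1$, and let $H(\delta,s)$ be the action of $\xi+s\chi\zeta$ on $[-\delta,b]$. This function is smooth near $(0,0)$. By (B.2) and (B.1),
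$$H(\delta,0)=I_b+E\delta+O(|\delta|^3),$$
$$H_s(\delta,0)=-2\chi(-\delta)\langle\xi_y(-\delta),\zeta\rangle_{\xi(-\delta)}=2\beta\delta+O(\delta^2).$$
For $0<\theta\le1$ it follows that
$$H(\delta,-\theta\delta)\le I_b+E\delta-(2\beta\theta-M\theta^2)\delta^2+M|\delta|^3 .$$
Fix $\theta$ small. Since $\beta>0$, this proves the lemma for $|\delta|\le\delta_0$, with some $\delta_0\in(0,b)$.

If $-b\le\delta\le-\delta_0$, restrict $\xi$ to $[|\delta|,b]$. By (B.2), the action is at most
$$I_b+E\delta-2\int_0^{\delta_0}\mathcal K\,dy .$$
The integral is positive and $\omega(\delta)\le b$, so the lemma holds in this range.

If $\delta\ge\delta_0$, keep $\xi$ on $[0,b]$, and on $[-\delta,0]$ use the path
$$\xi(0)-s\min\{|y|/\delta_0,1\}\,\zeta$$
with $s>0$ small. The integral of its kinetic term is at most $Ms^2$. By (B.3), the integral of its potential term is at most $E\delta-\beta s\delta/2$. Fix $s$ so small that $Ms^2\le\beta s\delta_0/4$. The added action is then at most $E\delta-\beta s\delta/4$, and $\omega(\delta)\le\delta$. ∎

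**Step 4: Upper bound for $\Lambda$.** Take any lengths $L_i\ge0$ and gaps $d_i\ge0$ with $\sum L_i>0$. For now their means need not be $L$ and $d$.

For biosensor $i$, apply the lemma with $b=L/2$ and $\delta=(L_i-L)/2$, and reflect the resulting path about its left endpoint. This gives a path of length $L_i$ whose two end values equal the common trace from Step 1. Do the same for each gap, with $b=d/2$ and $\delta=(d_i-d)/2$. Since their end values agree, these paths join into an admissible pair for the given layout.

Let $E_1$ and $E_0$ be the values of $E$ for a biosensor and for a gap. The action of $\xi$ over one period is $\lambda(L,d)$, and $\omega(x/2)\ge\omega(x)/4$. Proposition 3.1 therefore gives
$$\Lambda\le\sum_{i=1}^N\Big[\lambda(L,d)+E_1(L_i-L)+E_0(d_i-d)-c\,\omega(L_i-L)-c\,\omega(d_i-d)\Big]. \tag{B.4}$$
When $L$ and $d$ are the means, the linear terms cancel. This proves the right inequality in (3.3) and the left inequality in (3.4).

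**Step 5: Lower bound for $\Lambda$.** Cut a minimizer for the given layout at the midpoints of all biosensors and gaps. Each of the $2N$ pieces covers half a biosensor and half an adjacent gap. Let $L'$ and $d'$ be their full lengths.

If $L'>0$, the piece and its mirror image form an admissible pair for the regular layout $(L',d')$. Hence the piece has action at least $\lambda(L',d')/2$. If $L'=0$, the same bound holds because the action is non-negative. Summing over the pieces proves the left inequality in (3.3).

Next, $\lambda$ is smooth on $(0,\infty)^2$. Indeed, a piecewise linear change of $y$ maps the biosensor and the gap to fixed intervals. The weak eigenvalue problem for (A.1) then has coefficients analytic in $(L,d,\mu)$, so its simple eigenvalue $k$ is analytic in these variables [18, Ch. VII]. At the positive root, first-order perturbation theory and (A.3) give
$$k_\mu\iint\rho=\iint(2\gamma\varphi_y\varphi^*-v\rho)=-\iint J\cdot\mathbf e=-(L+d)\ne0 .$$
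Smoothness follows from the implicit function theorem.

Consequently, for all $L',d'\ge0$,
$$\lambda(L',d')\ge\lambda(L,d)+\lambda_L\,(L'-L)+\lambda_d\,(d'-d)-M\big[\omega(L'-L)+\omega(d'-d)\big],$$
where the partial derivatives are taken at $(L,d)$. Near $(L,d)$ this is Taylor's theorem. Elsewhere the right side is negative once $M$ is large, whereas $\lambda\ge0$. Substituting into the left side of (3.3) gives $\Lambda\ge N\lambda(L,d)-M\mathcal D$. This completes the proof of Theorem 3.2.

**Proof of Corollary 3.3.** With $N=1$, inequality (B.4) says that at every point of the open quadrant $\lambda$ has a supporting plane, which lies strictly above the graph elsewhere. So $\lambda$ is strictly concave. A positive, strictly concave function $g$ on $(0,\infty)$ is strictly increasing, and $g(t)/t$ is strictly decreasing. Apply the first fact in each variable and the second to $g(t)=\lambda(tL,td)$. ∎

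## Appendix C. Proof of Theorem 4.1

**Two barriers.** As $\nu\downarrow0$, the lowest Neumann eigenvalue of $-\gamma\partial_z^2+\nu v-\gamma\nu^2$ on $(0,h)$ is $\nu Q/h+O(\nu^2)$. Fix $\nu>0$ for which this eigenvalue, denoted by $\varepsilon_0$, is positive. Let $g$ be its positive eigenfunction with $\min g=1$, and put $m=e^{\nu y}g(z)$. In the chamber,
$$-\mathcal Lm=\varepsilon_0m,\qquad m\ge1,\qquad m_y>0,\qquad m_z=0\ \text{ on the walls}. \tag{C.1}$$
In particular, $m$ is a supersolution for the wall conditions (2.2).

The function
$$e^{-y\sqrt{\kappa/(\gamma h)}}\Big[1+\frac\kappa\gamma\Big(z-\frac{z^2}{2h}\Big)\Big]$$
is a subsolution of the equation, the wall conditions and the outlet condition. Comparison therefore gives
$$e^{-M_0(1+l)}\le a\le1. \tag{C.2}$$

**Short chambers.** Choose $r>0$ with $e^{-\nu r}\max g\le1/2$. The admissible pair $(1,z/h)$ shows that $0<\Lambda\le M_0l$. Together with (C.2), this proves (4.1) for $l\le r+1$.

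**Long chambers.** Let $l>r+1$, and normalize the solution in (3.1) by $\varphi(0,0)=1$. By Harnack's inequality, $\varphi$ is comparable to $1$ at the inlet and to $e^{-\Lambda}$ at the outlet.

For $u\in\{a,\varphi\}$, put $\hat u(y)=\max_zu(y,z)$. The maximum principle gives $\hat u(l)\le\hat u(l-r)$. For $a$ this uses the outlet condition, and for $\varphi$ it uses the decay as $y\to\infty$.

Let $(u,w)$ be either $(a,\varphi)$ or $(\varphi,a)$. The inequality
$$u\le M_0w+\hat u(l)\,e^{-\nu l}m$$
holds at the inlet and at the outlet. Its right side is a supersolution, so it holds throughout the chamber. At $y=l-r$ it gives
$$\hat u(l-r)\le M_0\hat w(l-r)+\tfrac12\hat u(l-r).$$
Thus $\hat a(l-r)$ and $\hat\varphi(l-r)$ are comparable. Harnack's inequality on $[l-r,l]\times[0,h]$ now shows that $a(l,z)$ is comparable to $e^{-\Lambda}$, uniformly in $z$. Averaging with the weight $v/Q$ gives (4.1). ∎

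## Appendix D. Proof of Theorem 5.1

Define the exposure $P=\int_0^tA\,dt'$ and, on $\Sigma$, the captured amount $U=\int_0^tR\,dt'$. Both are nondecreasing in $t$. Integrating the model in time gives
$$P_t=\mathcal LP,\qquad P|_{t=0}=0,\qquad P|_{y=0}=A^*t,\qquad\gamma P_z=U\ \text{ on }\Sigma,$$
with homogeneous Neumann conditions on the rest of the boundary.

**Step 1: The captured amount.** In this step $K_1$ denotes positive constants that depend only on the chemistry. The mass-action equations give $U=W+X+Y+Z$ and
$$B+W+Y=B_0,\qquad C+D+X+Y+Z=C_0+D_0,\qquad S+D+Z=S_0+D_0 .$$
Hence all surface species are bounded, and $U\le K_1P$.

Put $\tilde D=D-D_0$ and $n=f_5(S+C_0)+r_5$. By the conservation laws and the relation $f_5C_0S_0=r_5D_0$, the equation $D_t=f_5CS-r_5D-f_6AD$ becomes
$$\tilde D_t=-n\tilde D-f_5\big[S(X+Y+Z)+C_0Z\big]-f_6AD .$$
The middle term has absolute value at most $nU$. Since $U$ is nondecreasing, variation of constants gives $|\tilde D|\le U+K_1P$.

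The conservation laws now give $|f_1B+f_2C+f_6D-\kappa|\le K_1P$. Multiplying by $A=P_t$ and integrating yields
$$|U-\kappa P|\le K_1P^2/2 .$$
Let $P_1=\kappa/K_1$. While $P\le P_1$,
$$U\ge\kappa P\Big(1-\frac P{2P_1}\Big)\ge\frac{\kappa P}{1+P/P_1}.$$
Afterwards $U\ge\kappa P_1/2$, because $U$ is nondecreasing. With $K=2/P_1$, therefore,
$$\frac{\kappa P}{1+KP}\le U\le\kappa P(1+KP)\qquad\text{for all }t\ge0. \tag{D.1}$$

**Step 2: Upper bound.** The function $w=Pe^{KP}$ is convex in $P$, so $w_t\le\mathcal Lw$. By (D.1), $\gamma w_z\ge\kappa w$ on $\Sigma$. Thus $w$ is a subsolution of the linear problem with wall conditions (2.2). Comparison on $[0,T]$ gives
$$P\le w\le A^*Te^{KA^*T}a. \tag{D.2}$$

**Step 3: Lower bound.** The function $w=P/(1+KP)$ is concave in $P$, and (D.1) gives $\gamma w_z\le\kappa w$ on $\Sigma$. It is therefore a supersolution of the linear problem. At the inlet it is at least $A^*t/(1+KA^*T)$ for $t\le T$.

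With $m$ from (C.1), define
$$a_1=\varepsilon_0^{-1}a\log(m/a).$$
By (C.2), $0\le a_1\le M_0(1+l)a$. The map $(m,a)\mapsto a\log(m/a)$ is concave, so the chain rule gives
$$-\mathcal La_1\ge\varepsilon_0^{-1}\frac am(-\mathcal Lm)=a .$$
On the floor,
$$\gamma\partial_za_1=\kappa1_\Sigma\,(a_1-a/\varepsilon_0)\le\kappa1_\Sigma\,a_1 .$$
On the ceiling $\partial_za_1=0$, and at the outlet $\partial_ya_1\ge0$.

Hence $ta-a_1$ is a subsolution of the linear parabolic problem. It is non-positive at $t=0$ and at most $t$ at the inlet. Comparison gives
$$P(T)\ge w(T)\ge\frac{A^*(Ta-a_1)}{1+KA^*T}\ge\frac{A^*\big(T-M_0(1+l)\big)}{1+KA^*T}\,a. \tag{D.3}$$
Averaging (D.2) and (D.3) over the outlet at time $T$, with the weight $v/Q$, proves (5.1). ∎
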